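# Reading Many Bits per Step: The VC Dimension of Piecewise Polynomial Networks and the Permanent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network with a piecewise polynomial activation, $w$ weights and inputs of length $k$ has worst-case VC dimension between $wk$ and $w^2k$. For feedforward networks with $W$ weights and $L$ layers, the corresponding gap is essentially $WL$ against $WL^2$. Both gaps date from 1998. We show that neither can be closed at its lower end without proving that the permanent is hard. In particular, extending the ReLU bounds to the squared ReLU would imply that the $n\times n$ permanent needs real arithmetic circuits of size $2^{n^{\Omega(1)}}$. So would replacing the term $WL^2$ by $o(WL^2/\log L)$. Unconditionally, we prove that the recurrent VC dimension is $\Theta(w^2k)$ for $k\ge w$ when fixed multilinear units are allowed, and that a factor $\log L$ can be saved when there is one parameter. We do not determine the true order for standard networks.

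## 1 INTRODUCTION

The VC dimension determines how many examples are needed to learn a class under an arbitrary distribution. For ReLU networks its dependence on depth is known to be essentially linear (Bartlett et al., 2019). Much less is known once the activation has a piece of degree two, as the squared ReLU and hard-swish do.

**Recurrent Networks:** Koiran and Sontag (1998) proved a lower bound $\Omega(wk)$ and an upper bound $O(w^2k)$ for piecewise polynomial activations, and left the gap open. For a single nonlinear polynomial they obtained $\Theta(wk)$. For piecewise linear activations, the argument of Bartlett et al. (2019) applied to the unrolled network gives $O(wk\log(wk))$. The difficulty comes from having multiplication and branching together.

**Feedforward Networks:** Bartlett, Maiorov and Meir (1998) proved the upper bound $O(WL\log W+WL^2)$. The best lower bound we know of is $\Omega(WL\log(W/L))$ (Bartlett et al., 2019). The quadratic term appears because the degree in the weights can grow exponentially with depth, and the proof pays for that degree at every layer.

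### 1.1 Main Question and Motivation

The known lower bounds store labels in the digits of the weights. They read a constant or logarithmic number of digits per layer, and it is hard to see how to read faster. A polynomial that separates $2^R$ intervals takes about $R$ layers to compute, and it seems that this computation cannot start until the preceding digits are known. One might therefore expect a better counting argument to remove the quadratic terms.

> **Primary Question.** Do networks with piecewise polynomial activations satisfy the same nearly linear VC bounds as ReLU networks?

## 2 PROBLEM SET UP AND RESULTS

A function $\sigma:\mathbb R\to\mathbb R$ is *piecewise polynomial* if finitely many breakpoints divide the line into open intervals on each of which $\sigma$ is a polynomial. We call $\sigma$ *curved* if these polynomials are not all equal and at least one has degree two or more.

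Throughout, $\sigma$ is a fixed curved activation with $p$ breakpoints and degree at most $d$. Constants may depend on $\sigma$. Logarithms are to base two.

### 2.1 Networks

A *recurrent network* reads scalars $u_1,\dots,u_k$ and computes
$$x_t=\sigma(Ax_{t-1}+Bu_t+c),\qquad \text{label}=\mathbf 1\{Dx_k+c'>0\},$$
with $\sigma$ applied coordinatewise. An architecture specifies which entries of $A,B,c,D,c',x_0$ may be nonzero. These entries are its weights. We write $\mathrm{VC}^{\rm rec}_\sigma(w,k)$ for the largest VC dimension of an architecture with at most $w$ weights.

In a *feedforward network*, each hidden unit applies $\sigma$ to an affine function of the inputs and earlier units. The label is the sign of a final affine function. We write $\mathrm{VC}_\sigma(W,L)$ for the largest VC dimension with at most $W$ weights, including biases, and at most $L$ layers.

### 2.2 Arithmetic Circuits

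An arithmetic circuit builds a polynomial from variables and arbitrary real constants by binary additions and multiplications. Its size is its number of nodes. A formula is a circuit whose graph is a tree.

Let $\mathsf C(n)$ be the least size of a circuit for the $n\times n$ permanent. This function is nondecreasing and at least $n^2$. Valiant's conjecture $\mathrm{VP}\ne\mathrm{VNP}$ over the reals says that it is not polynomially bounded. To our knowledge this conjecture remains open.

### 2.3 Summary of Findings

**Theorem 2.1 (Informal, recurrent networks).**

1. If the network may also contain units that compute fixed multilinear polynomials, the worst-case VC dimension is $\Theta(w^2k)$ for $k\ge w$.
2. A standard network that is large enough to compute permanents of order $\mathrm{poly}(R)$ can have VC dimension $\Omega(wk\,R/\log R)$.

**Theorem 2.2 (Informal, feedforward networks).**

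1. A network that is large enough to compute permanents of order $\mathrm{poly}(L)$ can have VC dimension $\Omega(WL^2/\log L)$.
2. A network with one real parameter and at most $2^{\sqrt L}$ units has VC dimension $O(L^2/\log L)$.

The formal statements are Theorems 3.3, 4.3, 4.4 and 5.1.

> **Answer.** If $\mathrm{VP}=\mathrm{VNP}$, the nearly linear bounds are false for every curved activation. If they hold for even one curved activation, the permanent needs circuits of size $2^{n^{\Omega(1)}}$.

### 2.4 Implications of the Findings

- The Koiran–Sontag upper bound cannot be improved by an argument that uses only the degree and the number of branchings in each step, and that tolerates degree $w$ per step.
- A proof that saves more than a factor $\log L$ in the term $WL^2$ is also a proof of a strong circuit lower bound.
- The constructions use real weights of very high precision. They do not apply to networks with fixed-precision weights.

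### 2.5 Related Work

The existing upper bounds count sign patterns of polynomials (Warren, 1968; Goldberg and Jerrum, 1995). Selecting a weight and reading its digits is the lower bound method of Koiran and Sontag (1997, 1998), Bartlett, Maiorov and Meir (1998), and Bartlett et al. (2019). We keep that outline and its simulation of one activation by another, and change the decoder. Base-four codes for recurrent networks appear in Siegelmann and Sontag (1995). Capacity questions for other iterated models are studied by Joshi et al. (2025), Doron-Arad et al. (2026) and Yang et al. (2026).

In algebraic complexity, Bürgisser (2009) and Koiran (2011) showed that certain bounds on numbers of roots would imply hardness of the permanent. We borrow from this work the idea of treating $z,z^2,z^4,\dots$ as separate variables and then applying completeness and depth reduction. Those papers handle large coefficients through the counting hierarchy and obtain conclusions about constant-free circuits. We use Gaussian quadrature instead, which covers arbitrary real constants and loses only a polynomial in the order of the permanent.

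Mulmuley (1999) bounds parallel arithmetic without bit operations by a count with the same quadratic dependence on depth. Our use of Wronskians in Section 5 follows Koiran, Portier and Tavenas (2015).

## 3 ANALYSIS WITH MULTILINEAR UNITS

We work with *ideal networks*. Each unit applies the identity, the square, or $\mathrm{step}(u)=\mathbf 1\{u>0\}$ to an affine function. The size is the number of units plus the number of weights.

A run is *regular* if the final affine function is nonzero and no step unit on which it depends receives the argument zero. Dependence refers to the unrolled computation graph.

**Lemma 3.1.** *Every ideal architecture, recurrent or feedforward, can be converted into a $\sigma$-architecture of the same depth and at most a constant factor larger size. For any finite family of regular runs, each weight setting can be converted so that all labels are preserved.*

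For a bit sequence $\beta$ with finitely many ones, define its code
$$z(\beta)=\sum_{j\ge1}\beta_j4^{-j}\in[0,1/3].$$
Fix $R\ge2$, and put $r=4R+3$ and $M=2^{r-1}$. The decoder will maintain the vector
$$\Phi(z)=\bigl(z,z^2,z^4,\dots,z^{2^{r-1}}\bigr).$$
For $1\le j\le R$, $0\le i<r$ and $b\in\{0,1\}^R$, let
$$G_j(z)=\operatorname{Re}\Bigl(1+\frac{2\pi\mathrm i\,4^{j-1}z}{M}\Bigr)^{M},\qquad H_i(z,b)=\Bigl(4^Rz-\sum_{j=1}^R4^{R-j}b_j\Bigr)^{2^i}.$$

**Lemma 3.2.** *Let $z=z(\beta)$ and $b=(\beta_1,\dots,\beta_R)$.*

1. *The number $2/5-G_j(z)$ is at least $1/4$ if $\beta_j=1$, and at most $-1/4$ if $\beta_j=0$.*
2. *We have $(H_i(z,b))_{i<r}=\Phi\bigl(z(\beta_{R+1},\beta_{R+2},\dots)\bigr)$.*

All these polynomials have degree below $2^r$ in $z$. Writing exponents in binary and using $b_j^2=b_j$ turns them into multilinear polynomials $G_j^\flat(y)$ and $H_i^\flat(y,b)$, evaluated at $y=\Phi(z)$. The powers of the shifted code can therefore be obtained directly from the powers of the old code, without a new sequence of squarings.

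A *multilinear unit* computes a fixed multilinear polynomial of the previous state. Its coefficients are not trainable, and it adds one to the size.

**Theorem 3.3.** *For all sufficiently large $w$ and all $k\ge w$, the largest VC dimension of a recurrent $\sigma$-architecture of size at most $w$ with multilinear units is $\Theta(w^2k)$.*

## 4 ANALYSIS OF STANDARD NETWORKS

### 4.1 Decoding with Permanents

The polynomials $G_j^\flat$ and $H_i^\flat$ have exponentially many coefficients, and these are needed to exponentially many digits. We express them approximately as Boolean sums of small formulas.

An *$s$-program* has at most $s$ Boolean inputs $x$. It computes $v_n=g_n(x,v_1,\dots,v_{n-1})$ for $n=1,\dots,s$ and outputs $v_s$. Each $g_n$ is a complex polynomial of total degree at most two with $\|g_n\|_1\le2^s$. Here $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

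**Lemma 4.1.** *Let $s\ge3$, and let $Q(x)$ be the output of an $s$-program. There is a real formula $\Psi(x,e)$ of size $s^{O(1)}$, with $O(s^2)$ additional Boolean variables $e$, such that*
$$\Bigl|\operatorname{Re}Q(x)-\sum_e\Psi(x,e)\Bigr|\le2^{-8^s}\qquad\text{for every Boolean }x.$$

The proof rounds each intermediate value to a grid point with only $O(s)$ bits, using Gaussian weights in the complex plane. A single rounding is inaccurate. The weighted average is extremely accurate, by the mean value property of polynomials.

Valiant's completeness theorem turns these sums into permanents. Depth reduction then evaluates each permanent in $O(\log R)$ layers.

**Proposition 4.2.** *There is an absolute integer constant $a_0$ with the following property. For $R\ge2$, put $J=R\lfloor R/\log R\rfloor$. Some layered ideal network of depth at most $a_0R$ and size at most $\mathsf C(R^{a_0})^{a_0}$ maps every code $z(\beta)$ exactly to*
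$$\beta_1,\ \dots,\ \beta_J,\ \ z(\beta_{J+1},\beta_{J+2},\dots).$$
*On these inputs, none of its step units receives zero.*

### 4.2 Lower Bounds on the VC Dimension

**Theorem 4.3.** *There are constants $a\in\mathbb N$ and $c>0$ such that, for all integers $R\ge2$, $w\ge\mathsf C(R^a)^a$ and $k\ge aR$,*
$$\mathrm{VC}^{\rm rec}_\sigma(w,k)\ge c\,wk\,\frac{R}{\log R}.$$

**Theorem 4.4.** *There are constants $a\in\mathbb N$ and $c>0$ such that, for all $L\ge a$ and $W\ge\mathsf C(L^a)^a$,*
$$\mathrm{VC}_\sigma(W,L)\ge c\,\frac{WL^2}{\log L}.$$

Both theorems are unconditional. The growth of $\mathsf C$ determines how large the network must be before they apply.

**Corollary 4.5.**

1. *If $\mathrm{VP}=\mathrm{VNP}$ over the reals, there is $\varepsilon>0$ such that $\mathrm{VC}^{\rm rec}_\sigma(w,k)\ge w^{1+\varepsilon}k$ for all large $w$ and all $k\ge w$. Also, $\mathrm{VC}_\sigma(W,L)=\Omega(WL^2/\log L)$ for all large $L$ and all $W\ge L^{1/\varepsilon}$.*
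2. *Suppose that, for some $\nu,\varepsilon>0$, either*
$$\mathrm{VC}^{\rm rec}_\sigma(w,k)=O\bigl(wk\log^\nu(wk)\bigr)$$
*or*
$$\mathrm{VC}_\sigma(W,L)\le O\bigl(WL^{2-\varepsilon}\log^\nu W\bigr)+W\cdot o\bigl(L^2/\log L\bigr),$$
*where the last factor depends only on $L$. Then $\mathsf C(n)\ge2^{n^\gamma}$ for some $\gamma>0$ and all large $n$.*

## 5 NETWORKS WITH ONE PARAMETER

Theorem 4.4 falls short of $WL^2$ by a factor $\log L$. This loss is necessary for any decoder of moderate size that reads a single stored number.

**Theorem 5.1.** *Fix all weights of a feedforward $\sigma$-network with $L\ge2$ layers, at most $2^{\sqrt L}$ units, and inputs $(x,\theta)$, where $\theta\in\mathbb R$. The class of labelings of $x$ obtained by varying $\theta$ has VC dimension $O(L^2/\log L)$.*

The usual layer-by-layer count gives $O(L^2)$ here. The new bound is attained if $\mathsf C(n)\le2^{n^\gamma}$ for a sufficiently small $\gamma>0$ and all large $n$: use the construction of Theorem 4.4 with one stored number.

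## 6 DISCUSSION AND LIMITATIONS

We determined the recurrent VC dimension when multilinear units are available. For standard networks, we showed that the natural conjectured bounds imply stretched-exponential hardness of the permanent. This does not close the two gaps. Since the permanent is believed to be hard, it is also not evidence that the quadratic bounds are tight. Several questions remain.

1. Does Theorem 5.1 extend to $O(WL^2/\log L)$ when all $W\le2^{\sqrt L}$ weights vary? Our Wronskian argument is confined to one variable.
2. Is the recurrent VC dimension $O(w^{2-\varepsilon}k)$ for some small $\varepsilon>0$? Our reduction does not turn such a bound into a superpolynomial circuit lower bound.
3. Does some standard hardness conjecture imply the nearly linear bounds?

## A PRELIMINARIES

**Fact A.1 (Valiant, 1979; see Bürgisser, 2000, Chapter 2).** If $\Psi(X,e)$ is a real formula of size at most $\ell\ge2$ with at most $\ell$ Boolean variables $e$, then $\sum_e\Psi(X,e)$ is the permanent of a matrix of order $\ell^{O(1)}$. Each entry is a real constant or one of the variables $X$.

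**Fact A.2 (Valiant, Skyum, Berkowitz and Rackoff, 1983).** A polynomial of degree $n\ge2$ with a circuit of size $S$ also has a circuit with $(Sn)^{O(1)}$ wires and depth $O(\log n)$, whose gates are products of two terms and linear combinations of arbitrarily many terms.

Since $4xy=(x+y)^2-(x-y)^2$, it follows that an ideal network of size $\mathsf C(n)^{O(1)}$ and depth $O(\log n)$, with no step units, computes the $n\times n$ permanent.

**Fact A.3 (Warren, 1968; Goldberg and Jerrum, 1995).** A family of $N\ge w$ polynomials of degree at most $\Delta$ in $w$ real variables has at most $(8e\Delta N/w)^w$ sign vectors in $\{-,0,+\}^N$.

**Fact A.4 (Pólya, 1922).** Let $f_1,\dots,f_K$ be linearly independent real polynomials. The Wronskians of $(f_1,\dots,f_i)$, $1\le i\le K$, are nonzero polynomials. On an open interval where none of them vanishes, each nonzero linear combination of the $f_i$ has at most $K-1$ zeros.

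## B PROOFS FOR MULTILINEAR UNITS

**Proof of Lemma 3.1.** Choose $\xi$ inside a piece of degree at least two, with $\sigma'(\xi)\sigma''(\xi)\ne0$. As $h\downarrow0$,
$$\frac{\sigma(\xi+hu)-\sigma(\xi)}{h\sigma'(\xi)}\to u,\qquad \frac{\sigma(\xi+hu)+\sigma(\xi-hu)-2\sigma(\xi)}{h^2\sigma''(\xi)}\to u^2,$$
uniformly on compact sets.

Choose a breakpoint $\tau$ whose adjacent polynomials $P_-,P_+$ differ, and $q\ge0$ with $P_-^{(q)}(\tau)\ne P_+^{(q)}(\tau)$. Consider
$$h^{-2q}\sum_{j=0}^q(-1)^{q-j}\binom qj\sigma(\tau+hu+jh^2).$$
For $u\ne0$ and small $h$, all evaluation points lie in one piece. By the mean value theorem, this expression tends to $P_+^{(q)}(\tau)$ for $u>0$ and to $P_-^{(q)}(\tau)$ for $u<0$. Convergence is uniform on compact sets avoiding zero. An affine rescaling therefore tends to $\mathrm{step}(u)$.

Replace each ideal unit by the corresponding constant number of $\sigma$-units, and absorb the outer affine map into the outgoing weights. In the recurrent case, choose initial values that represent the ideal initial state exactly.

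On a regular run, induction along the unrolled graph shows that every value on which the output depends converges to its ideal value. One sufficiently small $h$ works for finitely many runs. ∎

The same proof allows multilinear units. They are continuous, and they remain multilinear when their variables are replaced by affine functions of disjoint sets of units.

**Proof of Lemma 3.2.** Put $\phi=2\pi4^{j-1}z$. Modulo $2\pi$, this angle lies in $[0,\pi/6]$ if $\beta_j=0$, and in $[\pi/2,2\pi/3]$ if $\beta_j=1$. Thus $\cos\phi\ge\sqrt3/2$ in the first case and $\cos\phi\le0$ in the second.

Since $\phi\le4^R$, we have $\phi^2/(2M)\le1/8$. Hence
$$\Bigl|\bigl(1+\tfrac{\mathrm i\phi}M\bigr)^M-e^{\mathrm i\phi}\Bigr|\le M\cdot\frac{\phi^2}{2M^2}\Bigl(1+\frac{\phi^2}{M^2}\Bigr)^{M/2}\le\frac{e^{1/8}}8<0.15.$$
This proves part 1. Part 2 follows from the definition of the code. ∎

**Proof of Theorem 3.3.** *Upper bound.* Fix $m$ inputs. For each input, there are at most $(2p+1)^{wk}$ ways to assign a piece or a breakpoint to every $\sigma$-unit at every time.

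Under each assignment, all arguments and the output are polynomials in the weights, of degree at most $(w+2d)^{k+1}$. Collect the outputs and the differences between arguments and breakpoints. This gives $m2^{O(wk)}$ polynomials whose signs determine all labels. If the inputs are shattered, Fact A.3 gives $2^m\le(m2^{O(wk)})^w$, so $m=O(w^2k)$.

*Lower bound.* We use integer inputs. The indicator
$$I_n=\mathrm{step}(u_t-n+\tfrac12)-\mathrm{step}(u_t-n-\tfrac12)=\mathbf 1\{u_t=n\}$$
is an affine function of two units at time $t$. Include these units for $-R\le n\le R+1$.

Add the following units, where each right-hand side refers to the previous time:
$$\ell_0\leftarrow\sum_{n=1}^R\theta_nI_{-n},\qquad \ell_i\leftarrow\ell_{i-1}^2\quad(1\le i<r),$$
$$g_j\leftarrow G_j^\flat(y),\qquad y'\leftarrow y,\qquad b_j\leftarrow\mathrm{step}(2/5-g_j),\qquad y''\leftarrow y',$$
$$y_i\leftarrow H_i^\flat(y'',b)+I_{R+1}\ell_i,\qquad o\leftarrow o+\sum_{j=1}^RI_jb_j.$$
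Initially $g_j=1$, the indicator units have their values for input zero, and all other units are zero. The label is $\mathbf 1\{o>1/2\}$. The size is $O(R)$.

Let each $\theta_n$ encode an arbitrary string, divided into blocks of $R$ bits numbered from zero. To query bit $j$ of block $q$ in string $n$, use
$$u_1=\dots=u_r=-n,\qquad u_{r+1}=R+1,\qquad u_{r+4+3q}=j,$$
and set all other inputs to zero.

At time $r+2$ we have $y=\Phi(\theta_n)$. By Lemma 3.2, block $q$ appears in $b$ at time $r+4+3q$, and the requested bit enters $o$ one step later. The other two phases of the three-step cycle carry the code zero. All these runs are therefore regular.

Take $R$ to be a sufficiently small constant fraction of $w$. Then $\Omega(k)$ values of $q$ satisfy $r+5+3q\le k$, and $\Omega(R^2k)$ inputs are shattered. Lemma 3.1 completes the proof. ∎

## C PROOFS FOR STANDARD NETWORKS

### C.1 Gaussian Rounding

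For an integer $N\ge2$, define
$$\Gamma=\Bigl\{\frac{a+\mathrm ia'}N:\ a,a'\in\mathbb Z,\ -N\le a,a'<N\Bigr\},\qquad K(v\mid u)=\frac1Ne^{-\pi N|v-u|^2}.$$

**Lemma C.1.** *Let $|u|\le1/2$, and let $f$ be a complex polynomial of degree at most $N$ with $\|f\|_1\le1$. Then*
$$\Bigl|\sum_{v\in\Gamma}K(v\mid u)f(v)-f(u)\Bigr|\le11e^{-N/4},\qquad \sum_{v\in\Gamma}K(v\mid u)\le2.$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. The average of a complex polynomial under a rotationally symmetric Gaussian is its value at the center. Completing the square and shifting each real coordinate therefore gives
$$\int_{\mathbb R^2}Ne^{-\pi N|v-u|^2}f(v)e^{-2\pi\mathrm i\langle\xi,v\rangle}\,dv=e^{-\pi|\xi|^2/N}e^{-2\pi\mathrm i\langle\xi,u\rangle}f(u-\mathrm i\xi/N).$$
By Poisson summation,
$$\sum_{v\in\mathbb Z[\mathrm i]/N}K(v\mid u)f(v)=\sum_{\kappa\in\mathbb Z[\mathrm i]}e^{-\pi N|\kappa|^2}e^{-2\pi\mathrm iN\langle\kappa,u\rangle}f(u-\mathrm i\kappa).\tag{1}$$
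The term $\kappa=0$ is $f(u)$.

Whenever $\rho=|v-u|\ge1/2$, we have $|f(v)|\le(\rho+1/2)^N\le e^{N\rho^2}$. So the terms with $\kappa\ne0$ contribute at most
$$\sum_{\kappa\ne0}e^{-2N|\kappa|^2}\le e^{-N}\sum_{\kappa\ne0}e^{-|\kappa|^2}\le3e^{-N}.$$

Every lattice point outside $\Gamma$ has $\rho\ge1/2$. Removing these points changes the left side of (1) by at most
$$\frac{e^{-N/4}}N\sum_{v\in\mathbb Z[\mathrm i]/N}e^{-N|v-u|^2}\le e^{-N/4}\frac{(1+\sqrt{\pi N})^2}N\le8e^{-N/4}.$$
This proves the first claim. Taking $f=1$ in (1) bounds the total mass by $1+3e^{-N}\le2$. ∎

**Proof of Lemma 4.1.** *Rescaling.* Multiply the $n$th value of the program by $\lambda_n=(2^{s+2})^{1-2^n}$, with $\lambda_0=1$. Since $\lambda_n/\lambda_{n-1}^2=2^{-s-2}$, the rescaled instructions satisfy $\|g_n\|_1\le1/4$. The new output is $\lambda_sQ(x)$.

Points of $\Gamma$ have modulus at most $\sqrt2$. Hence $|g_n(x,v_{<n})|\le1/2$ whenever the earlier values lie in $\Gamma$.

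*Rounding.* Set $N=16^s$ and fix $x$. Let $f_n(v_1,\dots,v_n)$ be the output obtained by continuing the rescaled program exactly from these values. Define
$$E_n=\sum_{v_1,\dots,v_n\in\Gamma}f_n(v_1,\dots,v_n)\prod_{i=1}^nK\bigl(v_i\mid g_i(x,v_{<i})\bigr).$$
Then $E_0=\lambda_sQ(x)$.

For fixed $v_{<n}\in\Gamma^{n-1}$, the function $f_n$ is a polynomial in $v_n$ of degree at most $2^s$. Its coefficient norm is at most one. Indeed, $v_n$ has norm one, and an instruction applied to polynomials of norm at most $\sqrt2$ returns a polynomial of norm at most $1/2$.

Apply Lemma C.1 to the sum over $v_n$, and its mass bound to the earlier sums. This gives $|E_n-E_{n-1}|\le11\cdot2^{n-1}e^{-N/4}$. Consequently,
$$|\lambda_s^{-1}E_s-Q(x)|\le11\cdot2^{s+(s+2)2^s}e^{-16^s/4}\le2^{-8^s}.$$

*The formula.* Write the real and imaginary parts of each $v_n\in\Gamma$ in binary. Each $v_n$ is then an affine function of $2(4s+1)$ bits. Let $e$ collect all these bits.

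The expression $-\pi N\sum_n|v_n-g_n(x,v_{<n})|^2$ is a real polynomial of degree at most four in $(x,e)$. Write it as $\sum_\mu c_\mu\,\mu(x,e)$, a sum over $O(s^8)$ monomials. Each monomial is zero or one on Boolean inputs. Thus
$$\Psi(x,e)=\lambda_s^{-1}N^{-s}\,\operatorname{Re}v_s(e)\prod_\mu\Bigl(1+\bigl(\exp(c_\mu)-1\bigr)\mu(x,e)\Bigr)$$
is a real formula of polynomial size, and $\sum_e\Psi(x,e)=\lambda_s^{-1}\operatorname{Re}E_s$. ∎

### C.2 The Decoder

**Proof of Proposition 4.2.** *Coefficients.* For real $z$, each $G_j$ and each $H_i$ is the real part of a polynomial
$$P(z,b)=(\alpha z+\gamma(b))^{2^q}.$$
Here $q<r$, the function $\gamma$ is affine, and $|\alpha|+\|\gamma\|_1\le2^r$.

Let $\omega=e^{2\pi\mathrm i/2^r}$. By Fourier inversion, the coefficient of $z^t$ in $P$, for $0\le t<2^r$, is
$$\sum_{n=0}^{2^r-1}Q(b,t,n),\qquad Q(b,t,n)=2^{-r}P(\omega^n,b)\,\omega^{-nt}.$$
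In terms of the binary digits of $n$ and $t$,
$$\omega^n=\prod_{i<r}\bigl(1+(\omega^{2^i}-1)n_i\bigr),\qquad \omega^{-nt}=\prod_{i,i'<r}\bigl(1+(\omega^{-2^{i+i'}}-1)n_it_{i'}\bigr).$$
So $Q$ is computed with at most $2r^2+2r+2$ instructions. After padding, it is the output of an $s$-program with $s=3r^2$.

Take $\Psi$ from Lemma 4.1 and set
$$\widetilde P(y,b)=\sum_{t,n,e}\Psi(b,t,n,e)\prod_{i<r}(1-t_i+t_iy_i).$$
Denote the resulting polynomials by $\widetilde G_j(y)$ and $\widetilde H_i(y,b)$. By Fact A.1, each is a permanent of order $R^{O(1)}$. By Fact A.2, each has an ideal network of depth $O(\log R)$ and size $\mathsf C(R^{O(1)})^{O(1)}$.

*Accuracy.* At $y=\Phi(z)$, the product over $i$ equals $z^t$. For $z\in[0,1]$ and Boolean $b$, therefore,
$$|\widetilde P(\Phi(z),b)-\operatorname{Re}P(z,b)|\le\eta:=4^r2^{-8^s}.\tag{2}$$
For Boolean $b$, the polynomial $\widetilde P(\cdot,b)$ is multilinear, with coefficients of absolute value at most $2^{r2^{r-1}}+1$. On $[-1,1]^r$ it is consequently Lipschitz in the sup norm, with constant at most $\Lambda:=2^{r2^r}$.

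*The network.* First compute $y=\Phi(z)$ exactly by $r-1$ squarings. Then perform $T=\lfloor R/\log R\rfloor$ rounds. Each round first computes
$$b_j=\mathrm{step}\bigl(2/5-\widetilde G_j(y)\bigr)\qquad(1\le j\le R),$$
and then replaces $y$ by $(\widetilde H_i(y,b))_{i<r}$. Note that
$$\eta\Lambda^T\le2^{\,2r+Rr2^r-2^{9r^2}}<\tfrac15.$$

We claim that after $\tau\le T$ rounds all decoded bits are correct, and that $y$ is within $\eta\sum_{i<\tau}\Lambda^i$ of $\Phi$ applied to the remaining code. This is clear for $\tau=0$.

Suppose it holds for some $\tau<T$. The exact vector lies in $[0,1/3]^r$, so $y\in[-1,1]^r$. By (2) and the Lipschitz bound, each $\widetilde G_j(y)$ has error at most $\eta\sum_{i\le\tau}\Lambda^i<1/5$. Lemma 3.2(1) shows that the new bits are correct and that their step arguments are nonzero. The same error estimate for $\widetilde H_i$, together with Lemma 3.2(2), completes the induction.

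The remaining code is exactly $4^Jz-\sum_{j\le J}4^{J-j}\beta_j$. This is an affine function of the original input and the decoded bits, so one more unit computes it without error.

Insert identity units to make the network layered. Its depth is $O(R+T\log R)=O(R)$. Factors polynomial in $R$ are absorbed into the size bound because $\mathsf C(n)\ge n^2$. ∎

### C.3 Shattering

**Proof of Theorem 4.3.** We arrange $\ell\le a_0R+3$ layers in a cycle. Each layer reads only the preceding layer and the current input. The last layer holds a pair $(z,o)$, initially $(0,0)$.

The cycle begins with the decoder of Proposition 4.2, which produces bits $b_1,\dots,b_J$ and a remaining code $z'$. Identity units carry $o$ and any other needed values forward. Three more layers compute, in order:

1. the indicators $I_n=\mathbf 1\{u_t=n\}$ for $-m\le n\le J$, as in Theorem 3.3;
2. the values $\mathrm{step}(b_j+I_j-3/2)$ for $j\le J$, and the new code $z'+\sum_{n=1}^m\theta_nI_{-n}$;
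3. the new pair, in which those $J$ step values have been added to $o$.

Call $\ell$ consecutive time steps a lap, number the laps from zero, and keep the input constant within each lap. Let $F=\lfloor k/\ell\rfloor-1$. For $k\ge2\ell$ we have $F\ge k/(3\ell)$.

Let each $\theta_n$ encode an arbitrary string of $F$ blocks of $J$ bits. To query bit $j$ of block $q\in\{1,\dots,F\}$ in string $n$, give input $-n$ during lap zero, input $j$ during lap $q$, and zero otherwise. Lap zero loads $\theta_n$. Each later lap removes one block, and lap $q$ records the requested bit in $o$.

At time $k$, compare the copy of $o$ in layer $k\bmod\ell$ with $1/2$, where layer zero means the last layer. The output depends only on layer $t\bmod\ell$ at each time $t$. These layers carry the computation just described, so the runs are regular.

The network shatters $mJF$ inputs and has size $O(m)+\mathsf C(R^{a_0})^{O(1)}$. For sufficiently large $a$, Lemma 3.1 allows $m=\Omega(w)$. Finally, $JF=\Omega(kR/\log R)$. ∎

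**Proof of Theorem 4.4.** Take $R=\lfloor(L-3)/a_0\rfloor$. The inputs are pairs $(x,x')$ of standard basis vectors of $\mathbb R^m$ and $\mathbb R^J$. Let $\theta_1,\dots,\theta_m$ encode arbitrary strings of length $J$.

Compute $z=\langle\theta,x\rangle$, decode its bits $b_1,\dots,b_J$, and output the sign of
$$\sum_{j=1}^J\mathrm{step}(b_j+x'_j-3/2)-\tfrac12.$$
These runs are regular and shatter $mJ$ inputs. The depth is at most $L$ and the size is $O(m)+\mathsf C(L^{a_0})^{O(1)}$. For sufficiently large $a$, Lemma 3.1 allows $m=\Omega(W)$. Since $J=\Omega(L^2/\log L)$, the theorem follows. ∎

**Proof of Corollary 4.5.** For part 1, suppose $\mathsf C(n)\le n^b$ for all $n\ge2$. Apply Theorem 4.3 with $R=\lfloor w^{1/(a^2b)}\rfloor$. Theorem 4.4 applies whenever $W\ge L^{a^2b}$. Both claims follow for a sufficiently small $\varepsilon$.

For part 2, first assume the recurrent bound. Theorem 4.3 with $w=k=\mathsf C(R^a)^a$ gives
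$$R/\log R=O\bigl(\log^\nu\mathsf C(R^a)\bigr).$$
If instead the feedforward bound holds, Theorem 4.4 with $W=\mathsf C(L^a)^a$ gives, for large $L$,
$$L^\varepsilon/\log L=O\bigl(\log^\nu\mathsf C(L^a)\bigr).$$
In either case $\log\mathsf C(n^a)\ge n^{\gamma'}$ for some $\gamma'>0$ and all large $n$. Monotonicity of $\mathsf C$ gives the conclusion. ∎

## D PROOF FOR NETWORKS WITH ONE PARAMETER

**Proof of Theorem 5.1.** Let $S\le2^{\sqrt L}$ be the number of units. By adding layers to the bound, we may assume $L\ge d^4$. Put $j=\lfloor\frac14\log_dL\rfloor\ge1$.

Fix $x$. We partition the $\theta$-axis into *cells*, each a point or an open interval, and process $j$ layers at a time. Point cells need no further subdivision.

Suppose that, on an open cell, all units in the first $l$ layers are polynomials in $\theta$ of degree at most $d^l$. Let $V$ be the span of all products of at most $d^j$ factors chosen from these polynomials and $\theta$, including the empty product. Its dimension satisfies
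$$K\le(S+2)^{d^j},$$
and its elements have degree at most $d^{2L}$.

Choose a basis of $V$, and cut the cell at the zeros of the $K$ Wronskians in Fact A.4. There are at most $K^2d^{2L}$ such zeros. On each resulting interval, every nonzero element of $V$ has at most $K-1$ zeros.

Now process the next $j$ layers in order. Once the pieces used by earlier layers are fixed, the argument of each unit belongs to $V$. Its difference from any breakpoint is therefore identically zero or has at most $K-1$ zeros. Each layer thus multiplies the number of cells by at most $2pSK+1$.

Over the whole group of layers, the logarithm of the number of cells increases by at most
$$\log(2K^2d^{2L}+1)+j\log(2pSK+1)=O\bigl(L+j\,d^j\sqrt L\bigr)=O(L).$$
There are $\lceil L/j\rceil$ groups. After one last cut at the zeros of the output polynomials, the label of $x$ is constant on each of at most $Z=2^{O(L^2/\log L)}$ cells.

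For $m$ inputs, the common refinement has at most $mZ$ cells. Shattering requires $2^m\le mZ$, which gives $m=O(L^2/\log L)$. ∎
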